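\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\SQf}{\mathrm{SQ}^{\mathrm{free}}}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}

\title{On the Hardest Measurements for SQ-learning Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

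\begin{document}
\maketitle

\begin{abstract}
We ask how hard the choice of measurements can make it to learn a class of quantum states in the Statistical Query (SQ) model of Gollakota and Liang. When the learner knows the distribution on measurements, we show that the answer is governed by the number of classical messages that one copy of a state from the class can carry. It follows that $O(2^n/\epsilon)$ queries of tolerance $\Omega(\epsilon^2)$ always suffice for $n$ qubits, and that under unital noise on each qubit, the exponent of the query complexity equals the classical capacity of the noise. When the distribution is unknown, $2^n\poly(n,1/\epsilon)$ queries still suffice for Pauli measurements. For general measurements, however, the complexity at constant loss and tolerance $\tau\ge n2^{-n/2}$ rises to $2^{\Theta(\tau 2^{n/2})}$. Even stabilizer states then need $2^{\Omega(n\log n)}$ queries of constant tolerance.
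\end{abstract}

\section{Introduction}

In the PAC framework of Aaronson \cite{Aar07}, one learns an unknown $n$-qubit state $\rho$ only well enough to predict two-outcome measurements drawn from a distribution $D$. For constant accuracy, $O(n)$ measurement-outcome pairs are enough, whatever $D$ is and whether or not the learner knows it.

Gollakota and Liang \cite{GL22} introduced a statistical query (SQ) version of this framework, following Kearns \cite{Kea98}. Their learner sees no individual examples. It asks for averages of bounded functions of a random example, and receives them up to a tolerance $\tau$. They studied this model one distribution at a time. Stabilizer states need $2^{\Omega(n)}$ queries at constant loss under random parity measurements, and $2^{\Omega(n^2)}$ queries at exponentially small loss under uniform Pauli measurements. Product states need only $3n$ queries under random single-qubit measurements.

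Here we fix the class of states and let the measurements vary. \emph{Which property of a class determines its SQ complexity under the hardest distribution on measurements? And does it matter whether the learner is told that distribution?}

Write $\SQ(\cC,\epsilon,\tau)$ for the number of queries needed to learn a class $\cC$ to squared loss $\epsilon$ under the hardest known distribution. Write $M_p(\cC)$ for the largest number of messages that can be encoded as states of $\cC$ and decoded from one copy with success probability $p$. Our first result ties these quantities together.

\begin{theorem}\label{thm:i1}
For every class $\cC$, every $0<\epsilon\le 1/16$ and every $0<\tau\le\epsilon^2/32$,
\[
\tau^2\left(\tfrac23\,\epsilon\, M_{4\sqrt\epsilon}(\cC)-\epsilon^{-1/2}\right)\;\le\;\SQ(\cC,\epsilon,\tau)\;\le\;M_{\epsilon/8}(\cC).
\]
In particular, $8\cdot 2^n/\epsilon$ queries suffice for every class of $n$-qubit states.
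\end{theorem}

Thus a class is hard for statistical queries exactly when it contains many states that are \emph{easy} to tell apart. Gollakota and Liang asked whether a better choice of states and measurements could raise their $2^n$ bound to $4^n$ or $2^{n^2}$ while keeping the loss inverse polynomial. Theorem~\ref{thm:i1} shows that it cannot. Since the theorem loses no factor that depends on the dimension, it also determines exact exponents.

\begin{theorem}\label{thm:i2}
Let $\Lambda$ be a unital qubit channel with classical capacity $C$. Learning the outputs of $\Lambda^{\otimes n}$ under the hardest known distribution takes $2^{(C+o(1))n}$ queries. For stabilizer states with each qubit depolarized at rate $\eta$, it takes $2^{(1-H_2(\eta/2)+o(1))n}$ queries, where $H_2$ is the binary entropy.
\end{theorem}

Now suppose that $D$ is unknown. This distribution-free setting is the one in which, as observed in \cite{GL22}, an SQ learner can absorb any known noise channel. For diagonal states, about $2^n$ queries still suffice. For general states, the answer depends on which measurements can occur.

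\begin{theorem}\label{thm:i3}
Under an unknown distribution on Pauli measurements, all $n$-qubit states can be learned with $2^n\poly(n,1/\epsilon)$ queries of tolerance $\Omega(\epsilon^2)$. Under an unknown distribution on arbitrary measurements, learning them to small constant loss takes $2^{\Theta(\tau2^{n/2})}$ queries, for every tolerance $\tau$ between $n2^{-n/2}$ and a small constant.
\end{theorem}

So at inverse polynomial tolerance, hiding the distribution turns an exponential problem into a doubly exponential one. The hard states here have exponentially long descriptions. Our last and most technical result shows that a superpolynomial gap remains for stabilizer states, and that it appears just beyond Pauli measurements.

\begin{theorem}\label{thm:i4}
Learning $n$-qubit stabilizer states to loss $1/4$ under an unknown distribution requires $2^{\Omega(n\log n)}$ queries of constant tolerance. This holds even if all labels are deterministic and each measurement consists of $O(\log n)$ parity measurements whose outcomes select one final Pauli measurement.
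\end{theorem}

All our bounds count queries, and we make no claim of computational efficiency. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} defines the two learning models and the quantity $M_p$.
\item Section~\ref{sec:known} treats known distributions. Theorems~\ref{thm:upper} and~\ref{thm:lower} give Theorem~\ref{thm:i1}, and Corollary~\ref{cor:noise} is the precise form of Theorem~\ref{thm:i2}.
\item Section~\ref{sec:free} treats unknown distributions. Theorems~\ref{thm:pauli} and~\ref{thm:free} give Theorem~\ref{thm:i3}. We also show that doubly exponential hardness survives any noise of positive \emph{quantum} capacity.
\item Section~\ref{sec:stab} proves the bound for stabilizer states, stated precisely as Theorem~\ref{thm:stab}.
\end{itemize}

\subsection{Related work}

Rocchetto \cite{Roc18} gave an efficient PAC learner for stabilizer states, which prompted \cite{GL22}. Later work on quantum statistical queries \cite{AHS23,Nie23} includes lower bounds for a learner that chooses its own observables and must approximate the state in trace distance. That is a different task from ours.

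The closest earlier link between learning and capacity that we know is due to Arunachalam, Quek and Smolin \cite{AQS21}. They bound the sequential fat-shattering dimension of a class from above in terms of Holevo information and classical capacity. Dimension bounds of this kind, including Aaronson's, give $2^{n\poly(1/\epsilon)}$ statistical queries for a known distribution through standard covering arguments. This leaves room for $4^n$ at constant loss and $2^{n^2}$ at inverse polynomial loss, and it does not identify the exponent.

For a fixed distribution, SQ complexity is characterized by nearly orthogonal families of functions \cite{BFJ94,Szo09,Fel12}, and we use the usual argument with a maximal such family. We turn that family into a code using an inequality for the pretty good measurement in the style of Barnum and Knill \cite{BK02}. This idea is behind the theorem of K\"onig and Terhal \cite{KT08} on one-bit extractors, and the simulation of quantum one-way protocols under product distributions by Boddu, Jain and Lin \cite{BJL23}.

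Feldman \cite{Fel17} separated distribution-free from distribution-specific SQ learning using lines over a finite field. Feldman, Guzm\'an and Vempala \cite{FGV17} reduce SQ convex optimization to mean estimation. Li, Nikolov, Razenshteyn and Waingarten \cite{LNRW19} show that mean estimation with few queries in Schatten-$p$ norms, $p>2$, needs tolerance polynomially small in the dimension. The lower bound in Theorem~\ref{thm:i3} is a short consequence of the hidden matching theorem of Gavinsky, Kempe, Kerenidis, Raz and de Wolf \cite{GKKRW}. The matching upper bound adapts the idea of Raz's protocol for the vector-in-subspace problem \cite{Raz99}.

Karanjai, Wallman and Bartlett \cite{KWB18} showed that contextuality forces exact simulations of qubit stabilizer states to use $\Omega(n^2)$ bits of memory. Theorem~\ref{thm:i4} needs an approximate statement in the same spirit, and it must also make the measurement itself look independent of the state. Its proof uses the technique of removing correlations by conditioning, as in Raghavendra and Tan \cite{RT12}.

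\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and terminology.} Throughout, $d=2^n$ and logarithms are in base two. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. An \emph{observable} is a Hermitian $d\times d$ matrix $O$ with $\|O\|\le1$, and $\cO$ is the set of observables. We identify $O$ with the measurement $\{(I+O)/2,(I-O)/2\}$. Its outcome $Y\in\{\pm1\}$ on a state $\rho$ has mean
\[ f_\rho(O)=\Tr(O\rho). \]
The Pauli measurements are those with $O\in\pm\{I,X,Y,Z\}^{\otimes n}$, and the parity measurements are those with $O\in\{I,Z\}^{\otimes n}$. For a distribution $D$ on $\cO$, we write $\inn{f,g}_D=\ex_D[fg]$ and $\|f\|_D^2=\inn{f,f}_D$. Distances between probability distributions are $\ell_1$ distances.

\subsection{Learning models}

\begin{definition}[SQ-learning, \cite{GL22}]
An oracle of tolerance $\tau$ for $(\rho,D)$ answers a query $\varphi:\cO\times\{\pm1\}\to[-1,1]$ with any number within $\tau$ of $\ex\varphi(O,Y)$. Here $O\sim D$, and $Y$ is the outcome of $O$ on $\rho$. The \emph{loss} of a hypothesis $h:\cO\to[-1,1]$ is $\|h-f_\rho\|_D^2$. An algorithm learns $\cC$ to loss $\epsilon$ under $D$ if, for every $\rho\in\cC$ and every such oracle, with probability at least $2/3$ it outputs a state $\sigma$ such that $f_\sigma$ has loss at most $\epsilon$.
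\end{definition}

We define $\SQ(\cC,\epsilon,\tau)$ as the least $N$ such that every $D$ has an $N$-query learner. We define $\SQf(\cC,\epsilon,\tau)$ as the least $N$ such that a single $N$-query learner works for every $D$. Our lower bounds hold even for learners that may output any hypothesis $h$. They all use the following standard argument.

\begin{lemma}\label{lem:adv}
Consider a finite family of instances $(\rho_x,D_x)$. Suppose that every query has a default answer that is valid for all but an $\alpha$ fraction of them, and that every hypothesis has loss at most $\epsilon$ on at most a $\beta$ fraction. Then a learner that works for all the instances makes at least $(2/3-\beta)/\alpha$ queries.
\end{lemma}
\begin{proof}
Let each oracle give the default answer whenever it is valid. Fix the coins of an $N$-query learner and run it on default answers. This is its true run on all but an $N\alpha$ fraction of instances, so it succeeds on at most an $N\alpha+\beta$ fraction. Now average over the coins.
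\end{proof}

\subsection{Codes made of quantum states}

\begin{definition}
A \emph{code} of size $M$ in $\cC$ consists of states $\rho_1,\dots,\rho_M\in\cC$, not necessarily distinct, and matrices $F_1,\dots,F_M\succeq0$ with $\sum_iF_i\preceq I$. Its \emph{success probability} is $\frac1M\sum_i\Tr(F_i\rho_i)$. We let $M_p(\cC)$ be the largest size of a code in $\cC$ with success probability at least $p$.
\end{definition}

Thus $\log M_p(\cC)$ is a one-shot classical capacity. Since $\sum_i\Tr F_i\le d$, we have
\begin{equation}\label{eq:dim}
M_p(\cC)\le \frac dp\,\sup_{\rho\in\cC}\|\rho\|\le \frac dp .
\end{equation}

\section{Learning under a known distribution}\label{sec:known}

\subsection{Nearly orthogonal concepts form a code}

\begin{lemma}\label{lem:pgm}
Let $\rho_1,\dots,\rho_N$ be states, let $u_1,\dots,u_N$ be unit vectors in $L^2(D)$, and let $\gamma,\beta\ge0$. Suppose that $\inn{u_i,f_{\rho_i}}_D\ge\gamma$ for all $i$, and $\inn{u_i,u_j}_D\le\beta$ for all $i\ne j$. Then these states form a code with success probability at least $\gamma^2-\beta$.
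\end{lemma}
\begin{proof}
We decode with the pretty good measurement. Let $S=\sum_i\rho_i$ and $F_j=S^{-1/2}\rho_jS^{-1/2}$, with inverses taken on the support of $S$. The numbers $W_{ij}=\Tr(F_j\rho_i)$ are nonnegative, and $\sum_jW_{ij}=1$.

For an observable $O$, put $A_O=\sum_iu_i(O)\rho_i$. By Cauchy--Schwarz,
\[
\Tr(OA_O)^2\le\|S^{1/4}OS^{1/4}\|_F^2\;\|S^{-1/4}A_OS^{-1/4}\|_F^2 .
\]
The first factor is $\Tr(S^{1/2}OS^{1/2}O)\le\|S^{1/2}O\|_F^2\le\Tr S=N$. The second is $\sum_{i,j}W_{ij}u_i(O)u_j(O)$. Also $\ex_D\Tr(OA_O)=\sum_i\inn{u_i,f_{\rho_i}}_D\ge N\gamma$. Averaging over $O$ therefore gives
\[
N^2\gamma^2\le N\sum_{i,j}W_{ij}\inn{u_i,u_j}_D\le N\Big(\sum_iW_{ii}+\beta N\Big).\qedhere
\]
\end{proof}

The permitted correlation $\beta$ does not shrink with $N$. This is why the tolerance in the next theorem does not depend on the dimension.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$. Every class $\cC$ can be learned to loss $\epsilon$ under any known $D$ with at most $M_{\epsilon/8}(\cC)$ queries of tolerance $\epsilon^2/32$. The learner is deterministic and nonadaptive, and each query has the form $Y\cdot(f_{\sigma}-f_{\sigma'})(O)/2$ with $\sigma,\sigma'\in\cC$.
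\end{theorem}
\begin{proof}
Call a pair $(\sigma,\sigma')$ of states in $\cC$ \emph{far} if $\|f_\sigma-f_{\sigma'}\|_D^2>\epsilon$. Its \emph{direction} is the unit vector along $f_\sigma-f_{\sigma'}$. Consider any list of $N$ far pairs $(\sigma_i,\sigma_i')$ whose directions satisfy $|\inn{u_i,u_j}_D|\le\epsilon/8$ for $i\neq j$. We have
\[ \inn{u_i,f_{\sigma_i}}_D+\inn{-u_i,f_{\sigma'_i}}_D>\sqrt\epsilon . \]
After reversing some pairs, we may thus assume $\inn{u_i,f_{\sigma_i}}_D\ge\sqrt\epsilon/2$ for all $i$. Lemma~\ref{lem:pgm} gives $N\le M_{\epsilon/8}(\cC)$.

Take a maximal such list, and let $v_i=(f_{\sigma_i}-f_{\sigma_i'})/2$. Query $Yv_i(O)$ for each $i$ with tolerance $\tau=\epsilon^2/32$. Output any $\sigma\in\cC$ such that every $\inn{v_i,f_\sigma}_D$ is within $\tau$ of the corresponding answer. The target $\rho$ is one such state, so $|\inn{v_i,f_\rho-f_\sigma}_D|\le2\tau$ for all $i$. If $(\rho,\sigma)$ were far, maximality would give an $i$ with
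\[
|\inn{v_i,f_\rho-f_\sigma}_D|>\frac{\sqrt\epsilon}2\cdot\sqrt\epsilon\cdot\frac\epsilon8=2\tau ,
\]
a contradiction.
\end{proof}

By \eqref{eq:dim}, $8d/\epsilon$ queries always suffice. The same inequality gives large classes that need very few queries. For example, the states obtained by applying an arbitrary unitary to $k$ pure qubits and $n-k$ maximally mixed qubits can be learned with $8\cdot2^k/\epsilon$ queries.

\subsection{Every code yields a hard distribution}

\begin{theorem}\label{thm:lower}
For every class $\cC$, every $0<\epsilon\le1/16$ and every $\tau>0$,
\[ \SQ(\cC,\epsilon,\tau)\ge\tau^2\left(\tfrac23\,\epsilon\,M_{4\sqrt\epsilon}(\cC)-\epsilon^{-1/2}\right). \]
\end{theorem}
\begin{proof}
Let $p=4\sqrt\epsilon$. Take a code of size $M=M_p(\cC)$ with success probability at least $p$, and set $W_{ij}=\Tr(F_j\rho_i)$. At least $pM/2$ indices $j$ have $W_{jj}\ge p/2$. Each row of $W$ sums to at most $1$, so at most $pM/4$ columns sum to more than $4/p$. Hence there is a set $J$ of at least $pM/4$ indices with $W_{jj}\ge p/2$ and $\sum_iW_{ij}\le4/p$.

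Let $D$ be the law of $O_x=\sum_{j\in J}x_jF_j$ for uniform $x\in\{\pm1\}^J$, and take the targets $\rho_i$ with $i\in J$. Then $f_{\rho_i}(O_x)=\sum_{j\in J}W_{ij}x_j$. For $g:\cO\to[-1,1]$, put $\hat g_j=\ex_x[g(O_x)x_j]$, so that $\sum_j\hat g_j^2\le1$. By Cauchy--Schwarz,
\[
\sum_{i\in J}\inn{g,f_{\rho_i}}_D^2=\sum_{i\in J}\Big(\sum_{j\in J}W_{ij}\hat g_j\Big)^2\le\sum_{i,j\in J}W_{ij}\hat g_j^2\le\frac4p .
\]
Any query can be written as $g_0(O)+Yg(O)$ with $|g|\le1$. The default answer $\ex_Dg_0$ is therefore invalid for at most $4/(p\tau^2)$ targets.

If $\|h-f_{\rho_i}\|_D\le\sqrt\epsilon=p/4$, then $\hat h_i\ge W_{ii}-p/4\ge p/4$. So a hypothesis is accurate for at most $16/p^2$ targets. By Lemma~\ref{lem:adv}, the number of queries is at least
\[ \frac{p\tau^2}4\Big(\frac23\cdot\frac{pM}4-\frac{16}{p^2}\Big), \]
which is the stated bound.
\end{proof}

\subsection{Noise on individual qubits}

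For a qubit channel $\Lambda$, let $\cC_{\Lambda,n}$ be the class of all states $\Lambda^{\otimes n}(\rho)$. The learner's task is to predict measurements on the noisy state. The classical capacity $C(\Lambda)$ is the supremum of the rates $R$ for which $\cC_{\Lambda,n}$ contains codes of size at least $2^{Rn}$ whose success probability tends to one.

We use two known facts. First, for a unital qubit channel and any $R>C(\Lambda)$, the success probability of such codes is $2^{-\Omega(n)}$ \cite{KW09}. Second, the depolarizing channel $\Lambda_\eta(\rho)=(1-\eta)\rho+\eta I/2$ has capacity $1-H_2(\eta/2)$ \cite{Kin02}.

\begin{corollary}\label{cor:noise}
Let $\Lambda$ be a unital qubit channel, and suppose that $\epsilon\le1/25$ and $2^{-o(n)}\le\tau\le\epsilon^2/32$. Then
\[ \lim_{n\to\infty}\frac1n\log\SQ(\cC_{\Lambda,n},\epsilon,\tau)=C(\Lambda). \]
For $\Lambda=\Lambda_\eta$, the limit is unchanged if the inputs $\rho$ are restricted to stabilizer states.
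\end{corollary}
\begin{proof}
Since $4\sqrt\epsilon\le4/5$, the definition of capacity gives $M_{4\sqrt\epsilon}\ge2^{(C(\Lambda)-o(1))n}$. Since $\epsilon\ge2^{-o(n)}$, the first fact gives $M_{\epsilon/8}\le2^{(C(\Lambda)+o(1))n}$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.

On computational basis states, which are stabilizer states, $\Lambda_\eta$ is a binary symmetric channel with flip probability $\eta/2$. By Shannon's theorem these inputs already achieve every rate below $1-H_2(\eta/2)$.
\end{proof}

\section{Learning under an unknown distribution}\label{sec:free}

\subsection{Pauli measurements}

The learner of Theorem~\ref{thm:upper} uses $D$ only through the inner products $\inn{f_\rho,f_\sigma}_D$. For Pauli measurements we can estimate all of these at once, using the Fourier identity that underlies Bell sampling \cite{Mon17}.

\begin{theorem}\label{thm:pauli}
There is a single learner that learns all $n$-qubit states to loss $\epsilon$ under every distribution on Pauli measurements, using $2^n\poly(n,1/\epsilon)$ queries of tolerance $\xi=\epsilon^2/1500$.
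\end{theorem}
\begin{proof}
We first need a set $\cN$ of $2^{\poly(n,1/\xi)}$ states such that every $f_\rho$ is within $\xi$, on all Paulis, of $f_\sigma$ for some $\sigma\in\cN$. By \cite[Theorem 1]{ACHKN18}, there is a deterministic online algorithm that maintains a hypothesis state, is told $f_\rho(O)$ to within $\xi/3$ after each observable $O$, and mispredicts by more than $\xi$ only $O(n/\xi^2)$ times. Feed it Paulis that it mispredicts, with values rounded to a fixed grid, until there are none left. Its final state is determined by $O(n/\xi^2)$ Paulis and grid values. We take $\cN$ to be the set of possible final states.

For an unsigned Pauli $Q$ and a Pauli $P$, define $\chi_Q(P)\in\{\pm1\}$ by $QPQ=\chi_Q(P)P$. For states $\rho$ and $\sigma$, expansion in the basis of unsigned Paulis gives
\[ z(Q):=d\Tr(Q\rho Q\sigma)=\sum_Pf_\rho(P)f_\sigma(P)\chi_Q(P). \]
We have $0\le z\le d$. For uniform $Q$, orthogonality of characters gives $\ex z=1$, hence $\ex z^2\le d$, and also
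\[ \inn{f_\rho,f_\sigma}_D=\ex_Q\big[z(Q)\cdot\ex_{P\sim D}\chi_Q(P)\big]. \]

Draw $m=O(d\,\xi^{-2}\log|\cN|)$ uniform $Q$'s and query each $\chi_Q$. By Bernstein's inequality, with probability at least $2/3$ the empirical means of $z(Q)$ and of $z(Q)\ex_D\chi_Q$ are within $\xi$ of their expectations for all $\rho,\sigma\in\cN$. The oracle's answers then give every $\inn{f_\rho,f_\sigma}_D$ with $\rho,\sigma\in\cN$ to within $3\xi$.

Choose any distribution $D'$ on Paulis that matches these estimates to within $3\xi$. One exists, because $D$ does. For arbitrary states, approximation by $\cN$ gives
\[ |\inn{f_\rho,f_\sigma}_D-\inn{f_\rho,f_\sigma}_{D'}|\le6\xi+4\xi=10\xi . \]
Now run the learner of Theorem~\ref{thm:upper} for $D'$ with loss $\epsilon/2$. Because of the form of its queries, our oracle's answers are valid for $D'$ with tolerance $11\xi\le\epsilon^2/128$. Its output has loss at most $\epsilon/2+40\xi\le\epsilon$ under $D$.
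\end{proof}

The factor $2^n$ cannot be avoided, since parities already need $\Omega(\tau^22^n)$ queries \cite{Kea98,GL22}.

\subsection{Arbitrary measurements}

\begin{theorem}\label{thm:free}
Fix $0<\epsilon\le1/16$, and let $\cC$ be the class of all $n$-qubit states. There is $\tau_0>0$ such that for all large $n$ and all $n2^{-n/2}\le\tau\le\tau_0$,
\[ \log\SQf(\cC,\epsilon,\tau)=\Theta(\tau2^{n/2}). \]
Both $\tau_0$ and the implied constants depend only on $\epsilon$.
\end{theorem}

For the lower bound, we let the measurements depend on the state in a way that queries cannot detect. We will use the following lemma again in Section~\ref{sec:stab}.

\begin{lemma}\label{lem:hide}
Let $(\rho_x)_{x\in X}$ be a finite family of states. Let $\nu_x$ be a distribution on observables $O$ with $f_{\rho_x}(O)=\gamma>0$, and let $\nu$ be a distribution invariant under $O\mapsto-O$. Suppose that $\tau<\gamma/2$, and that $\ex_{x\in A}\nu_x$ is within $\tau$ of $\nu$ for every $A\subseteq X$ of density at least $2^{-\Delta}$. Then distribution-free learning of these states to loss $\gamma^2/4$ needs at least $2^\Delta/3-1/2$ queries of tolerance $\tau$.
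\end{lemma}
\begin{proof}
For any $\Phi:\cO\to[-1,1]$, the set of $x$ with $\ex_{\nu_x}\Phi>\ex_\nu\Phi+\tau$ has density below $2^{-\Delta}$, since otherwise it would violate the assumption.

Let $D_x$ be the law of $bO$, where $O\sim\nu_x$ and $b$ is a uniform sign. The label has mean $b\gamma$. Hence a query $\varphi$ has expectation $\ex_{\nu_x}\Phi$, where $\Phi(O)=\ex_{b,Y}\varphi(bO,Y)$ does not depend on $x$. The default answer $\ex_\nu\Phi$ is valid for all but a $2^{1-\Delta}$ fraction of $x$.

For a hypothesis $h$, take $\Phi(O)=\ex_b[b\,h(bO)]$, which has mean zero under $\nu$. If $h$ has loss at most $\gamma^2/4$ on instance $x$, then $\ex_{\nu_x}\Phi\ge\gamma/2>\tau$. This holds for at most a $2^{-\Delta}$ fraction of $x$. Lemma~\ref{lem:adv} finishes the proof.
\end{proof}

\begin{theorem}[\cite{GKKRW}, Theorem 1]\label{thm:gkkrw}
There is a constant $c>0$ with the following property. Suppose that $c\tau\sqrt d\ge1$, and let $x$ be uniform on a subset of $\{0,1\}^d$ of density at least $2^{-c\tau\sqrt d}$. Let $\mathsf M$ be an independent uniform matching with $d/4$ edges on $[d]$, and let $w=(x_i\oplus x_j)_{\{i,j\}\in\mathsf M}$. Then $(\mathsf M,w)$ is within $\tau$ of uniform.
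\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:free}]
Take
\[
\ket{\psi_x}=\frac1{\sqrt d}\sum_i(-1)^{x_i}\ket i,\qquad
O_{\mathsf M,w}=\sum_{\{i,j\}\in\mathsf M}(-1)^{w_{ij}}\big(\ket i\bra j+\ket j\bra i\big).
\]
Let $\nu_x$ be the law of $O_{\mathsf M,w}$ when $w$ is computed from $x$, and let $\nu$ be its law when $w$ is uniform. Every observable drawn from $\nu_x$ has expectation $1/2$ in $\psi_x$, and complementing $w$ negates the observable. By Theorem~\ref{thm:gkkrw}, Lemma~\ref{lem:hide} applies with $\gamma=1/2$ and $\Delta=c\tau\sqrt d$.
\end{proof}

For the upper bound we use the Frank--Wolfe method. For $r:\cO\times\{\pm1\}\to[-1,1]$, write $G_r=\ex[r(O,Y)\,O]$.

\begin{lemma}\label{lem:fw}
Suppose that a subroutine, given $r$, finds a state $\omega$ with $\Tr(G_r\omega)\ge\Tr(G_r\rho)-\epsilon/8$. Then $O(\epsilon^{-1}\log(8/\epsilon))$ calls to it suffice to learn $\rho$ to loss $\epsilon$.
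\end{lemma}
\begin{proof}
Let the current state $\sigma$ have loss $\ell\le4$. Call the subroutine with $r=(Y-f_\sigma(O))/2$. Its guarantee gives $\inn{f_\rho-f_\sigma,f_\omega-f_\sigma}_D\ge\ell-\epsilon/4$. With $\lambda=\epsilon/8$, the state $(1-\lambda)\sigma+\lambda\omega$ has loss
\[ \ell'\le\ell-2\lambda(\ell-\epsilon/4)+4\lambda^2 . \]
That is, $\ell'-\epsilon/2\le(1-\epsilon/4)(\ell-\epsilon/2)$. Now iterate.
\end{proof}

If $\cC$ lies in the convex hull of $m$ known states, the subroutine can simply query $\Tr(G_r\omega)$ for each of them with tolerance $\epsilon/16$. In particular, diagonal states need only $O(2^n)$ queries at constant loss, even when $D$ is unknown.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:free}]
It is enough to estimate $G=G_r$ to within $\epsilon/16$ in operator norm, since a top eigenvector of the estimate then serves as $\omega$ in Lemma~\ref{lem:fw}. Set
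\[ \zeta=\epsilon/448,\qquad\beta=\sqrt\zeta,\qquad\tau_0=\beta\zeta,\qquad\kappa=\tau/\tau_0\le1,\qquad k=\kappa\sqrt d\ge n. \]
Let $g\in\mathbb C^d$ be a standard complex Gaussian vector, and define
\[ T_g(O)=\frac{g^*Og-\Tr O}{\sqrt d},\qquad s_g(O)=\sin(\beta T_g(O)). \]
Then $\ex T_g(O)^2=\Tr(O^2)/d\le1$. Fix a unit vector $\psi$. The law of $g+\sqrt k\,\psi$ has density $w(g)=\exp(2\sqrt k\operatorname{Re}\psi^*g-k)$ with respect to the law of $g$, and $\ex w^2=e^{2k}$. Moreover,
\[ T_{g+\sqrt k\psi}(O)=T_g(O)+\kappa\,\psi^*O\psi+2\sqrt{k/d}\,\operatorname{Re}\psi^*Og . \]
The last term has expected absolute value at most $\kappa\sqrt{2/k}$. Sine is $1$-Lipschitz, and its derivative at $\theta$ is within $\theta^2/2$ of $1$. So for large $n$,
\[
\Big|\ex_g\big[(w(g)-1)s_g(O)\big]-\beta\kappa\,\psi^*O\psi\Big|
\le\beta\kappa\Big(\sqrt{2/k}+\tfrac{\beta^2}2\ex\big(|T_g(O)|+1\big)^2\Big)\le3\beta\kappa\zeta=3\tau .
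\]
Let $y(g)=\ex[r(O,Y)s_g(O)]$, which is the expectation of a legal query that does not depend on $\psi$. It follows that $\ex_g[(w(g)-1)y(g)]$ is within $3\tau$ of $\beta\kappa\,\psi^*G\psi$.

Draw a batch of $\lceil100e^{2k}/\tau^2\rceil$ vectors $g$, and query each $y(g)$. By Chebyshev's inequality, with probability at least $0.98$ the empirical mean of $(w-1)y$ is within $\tau$ of its expectation and the empirical mean of $w$ is at most $2$. On this event, the oracle's errors change the first mean by at most $3\tau$. Dividing by $\beta\kappa$, we obtain $\psi^*G\psi$ to within $7\zeta$.

Now take medians over $O(d)$ batches. With probability $1-e^{-d}$, this gives the same accuracy for every $\psi$ in a $1/4$-net of the unit sphere of size at most $9^{2d}$. Choose a Hermitian $\hat G$ that matches all these estimates to within $7\zeta$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on such a net, so $\|\hat G-G\|\le28\zeta=\epsilon/16$. We have used $O(de^{2k}/\tau^2)=2^{O(\tau\sqrt d)}$ queries.
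\end{proof}

\subsection{Noise with positive quantum capacity}

The quantum capacity $Q(\Lambda)$ is the supremum of the rates $R$ with the following property. There are channels $\mathcal E_n$ and $\mathcal R_n$ such that $\mathcal R_n\circ\Lambda^{\otimes n}\circ\mathcal E_n$ moves every $\lfloor Rn\rfloor$-qubit state by $o(1)$ in trace norm.

\begin{corollary}\label{cor:qcap}
If $Q(\Lambda)>0$, then for fixed $0<\epsilon<1/16$ and fixed small $\tau>0$,
\[ \log\log\SQf(\cC_{\Lambda,n},\epsilon,\tau)\ge\big(Q(\Lambda)/2-o(1)\big)n . \]
\end{corollary}
\begin{proof}
Fix $0<R<Q(\Lambda)$, and take an instance $(\rho,D)$ on $\lfloor Rn\rfloor$ qubits with an oracle of tolerance $\tau/2$. Replace each observable $O$ by $\mathcal R_n^\dagger(O)$. For large $n$, this simulates an oracle of tolerance $\tau$ for the state $\Lambda^{\otimes n}(\mathcal E_n(\rho))$. A hypothesis $h$ of loss $\epsilon$ for that state gives the hypothesis $h\circ\mathcal R_n^\dagger$ of loss $\epsilon+o(1)$ for $\rho$. Now apply the lower bound of Theorem~\ref{thm:free}, which allows arbitrary hypotheses.
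\end{proof}

For depolarizing noise, this applies whenever $\eta\le1/4$, by the hashing bound \cite{BDSW96}. In contrast, $\Lambda_{2/3}$ amounts to measuring in a random Pauli basis and preparing the outcome. So for $\eta\ge2/3$ all outputs lie in the convex hull of $6^n$ states, and $O(6^n)$ queries suffice by the remark after Lemma~\ref{lem:fw}.

\section{A superexponential lower bound for stabilizer states}\label{sec:stab}

\begin{theorem}\label{thm:stab}
There is a constant $C$ such that for all large $n$ and all $C/\log n\le\tau<1/2$, distribution-free learning of $n$-qubit stabilizer states to loss $1/4$ needs $\Omega(2^{\tau n\log n/C})$ queries of tolerance $\tau$.
\end{theorem}

A first attempt would be to measure a random stabilizer of the target. The commutation queries of Theorem~\ref{thm:pauli} detect this. We instead combine $n^{\Omega(1)}$ random stabilizers into one observable, each acting on a different subspace, so that each is revealed only in part.

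\subsection{Quadratic forms and the hard measurements}

Throughout this section $n$ is large, $k=\lfloor\frac18\log n\rfloor$ and $K=2^k$. Let $V$ be a vector space over $\F_2$ of dimension $m$, where $n/2\le m\le n$. We ultimately care about $m=n$, but the proof passes to quotient spaces.

A \emph{quadratic form} is a function $q:V\to\F_2$ of degree at most two with $q(0)=0$. The map $B(a,b)=q(a+b)+q(a)+q(b)$ is bilinear and symmetric, with $B(a,a)=0$. For any basis $a_1,\dots,a_m$, the bits $q(a_i)$ and $B(a_i,a_j)$ with $i<j$ can be chosen freely and determine $q$. We call them the \emph{coordinates} of $q$. The \emph{row} of $q$ at $a\neq0$ is $R_a=(q(a),B(a,\cdot))$.

Given an ordered basis, let $U$ be the span of its first $m-k$ vectors. Let $c_1,\dots,c_K$ list the linear combinations of its last $k$ vectors, in a fixed order. The \emph{hint} of $q$ is $H=(H_1,\dots,H_K)$, where
\[ H_j=\big(B(a_j,\cdot)|_U,\ \ q(a_j)+B(a_j,c_j)\big). \]

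The \emph{reference law} of a function of $q$ is its law when $q$ is uniform. Now let $q$ have some distribution $\mu$. The \emph{deficiency} $\df(X)$ of a function $X$ of $q$ is the relative entropy of its law with respect to its reference law. Let $\dist(\mu)$ be the distance of $H$ from its reference law, averaged over a uniformly random basis. The main step is the following.

\begin{proposition}\label{prop:ext}
If $m=n$, $s\ge1$ and $\df(q)\le sn$, then $\dist(\mu)=O(s/\log n)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:stab} from Proposition~\ref{prop:ext}]
Let $V=\F_2^n$, and consider the stabilizer states $\ket{\psi_q}=2^{-n/2}\sum_z(-1)^{q(z)}\ket z$. Given a basis, define
\[ O\ket z=(-1)^{q(z)+q(z+a_j)}\ket{z+a_j}\qquad\text{for }z\in c_j+U,\quad j\le K . \]
Since $a_j\in U$, this is a Hermitian unitary, and $O\ket{\psi_q}=\ket{\psi_q}$. On each coset of $U$ it acts as a Pauli operator. It can therefore be measured by finding the coset with $k$ parity measurements and then making one Pauli measurement.

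The exponent in the definition equals
\[ \big(q(a_j)+B(a_j,c_j)\big)+B(a_j,z+c_j),\qquad\text{where } z+c_j\in U . \]
So $O$ depends only on the basis and the hint. Flipping the last bit of every $H_j$ negates $O$ and preserves the reference law.

Let $\nu_q$ be the law of $O$ for a random basis, and let $\nu$ be its law when $q$ is also uniform. A uniform element of a set of density at least $2^{-sn}$ has deficiency at most $sn$. So Lemma~\ref{lem:hide} applies with $\gamma=1$ and $\Delta=sn$, where $s=\tau\log n/C\ge1$ and $C$ is large enough.
\end{proof}

\subsection{Tools}

Densities are taken with respect to the reference law and viewed as functions of a uniform $q$. Passing to a marginal is then a conditional expectation. Besides the chain rule and Pinsker's inequality, we use two standard facts.
\begin{itemize}
\item[(F1)] If $p$ is a density and $l>0$, then $\ex[p\cdot1_{p>2^l}]\le(\ex[p\log p]+1)/l$. This holds because $p\log p\ge-1$ pointwise.
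\item[(F2)] (Shearer's inequality.) Let $X$ be a bit string whose reference law is uniform. If an independent random set $S$ contains each position with probability at most $\beta$, then $\ex_S\df(X_S)\le\beta\df(X)$. Indeed, in terms of Shannon entropy $\mathsf H$, we have $\df(X_S)\le\sum_{i\in S}(1-\mathsf H(X_i\mid X_{<i}))$.
\end{itemize}
We always apply (F2) to coordinates of $q$, with $S$ obtained by randomly permuting the basis.

For uniformly random linearly independent $a_1,\dots,a_j$, define
\[
\Delta_j(\mu)=\ex\df(R_{a_1},\dots,R_{a_j}),\qquad\delta(\mu)=\Delta_1(\mu),\qquad
\iota_j(\mu)=\Delta_j-j\delta+\frac{j(j-1)}{m-1}\,\delta .
\]
The quantity $\iota_j$ will measure how dependent the rows are. They cannot be fully independent, because they share the matrix $\Gamma=(B(a_i,a_l))_{i,l\le j}$. Under the reference law this is all that they share: their other coordinates are independent and uniform.

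Let $\Gamma_i$ be the $i$th row of $\Gamma$. Define the \emph{decoupled law} of $(R_{a_1},\dots,R_{a_j})$ as follows. Draw $\Gamma$ from its reference law. Then draw the $R_{a_i}$ independently, each from its true law conditioned on $\Gamma_i$. (If that value of $\Gamma_i$ is impossible under $\mu$, use the conditional reference law.)

\begin{lemma}\label{lem:dec}
We have $\iota_j\ge0$, and the expected distance between the true and decoupled laws of $(R_{a_1},\dots,R_{a_j})$ is $O(\sqrt{\iota_j})$.
\end{lemma}
\begin{proof}
Let $p_a$ be the density of $R_a$, and let $g_i$ be the density of $\Gamma_i$. On the support of the true law, the decoupled density is $\prod_ip_{a_i}/g_i$. The relative entropy of the true law with respect to the decoupled law is therefore
\[ \df(R_{a_1},\dots,R_{a_j})-\sum_i\df(R_{a_i})+\sum_i\df(\Gamma_i). \]
By (F2), $\ex\df(\Gamma_i)\le\frac{j-1}{m-1}\delta$. So the expected relative entropy is at most $\iota_j$, and Pinsker's inequality finishes the proof.
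\end{proof}

The next inequality will show that the sign $q(a)$ of a stabilizer is hard to predict from its unsigned part $(a,B(a,\cdot))$. Its norms are with respect to the uniform probability measure.

\begin{lemma}\label{lem:twist}
For real functions $v,h$ on $V\times V^*$ and independent uniform $(a,x),(b,y)$,
\[ \big|\ex\big[v(a,x)\,v(b,y)\,(-1)^{x(b)}\,h(a+b,x+y)\big]\big|\le2^{-m/2}\|v\|_2^2\|h\|_2 . \]
\end{lemma}
\begin{proof}
Let $A_v=\sum_{a,x}v(a,x)X^aZ^x$, where $X^a\ket z=\ket{z+a}$ and $Z^x\ket z=(-1)^{x(z)}\ket z$. Then $\|A_v\|_F=2^{3m/2}\|v\|_2$. Since $X^aZ^xX^bZ^y=(-1)^{x(b)}X^{a+b}Z^{x+y}$, the expectation equals $2^{-5m}\Tr(A_h^*A_vA_v)$. The trace has absolute value at most $\|A_h\|_F\|A_v\|_F^2$.
\end{proof}

\subsection{Hints from nearly independent rows}

The row at $a+b$ is determined by the rows at $a$ and $b$. If those two are nearly independent, the law of a row is close to a convolution of two such laws. This forces it to be very regular.

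\begin{lemma}\label{lem:main}
For every $\mu$,
\[ \dist(\mu)=O\Big(\frac{\delta+1}k+\sqrt{\iota_K}+K\sqrt{\iota_2}\Big). \]
\end{lemma}
\begin{proof}
\emph{Step 1: pairs of rows.} For linearly independent $a,b$, let $p_{ab}$ and $\tilde p_{ab}$ be the true and decoupled densities of $(R_a,R_b)$. Put $e_{ab}=\|p_{ab}-\tilde p_{ab}\|_1$, so that $\ex e_{ab}=O(\sqrt{\iota_2})$. Let $g\le2$ be the density of the bit $B(a,b)$. This bit is uniform under the decoupled law, so $\|g-1\|_1\le e_{ab}$. Since $p_ap_b=g^2\tilde p_{ab}$, we get
\begin{equation}\label{eq:pair}
\|p_{ab}-p_ap_b\|_1\le e_{ab}+\|g^2-1\|_1\le4e_{ab}.
\end{equation}

\emph{Step 2: most subspaces $U$ make a row roughly uniform.} Let $\bar p_a$ be the density of $B(a,\cdot)$. For $U$ of codimension $k$ and $0\ne a\in U$, let $1+u_a$ be the density of the restricted row $B(a,\cdot)|_U$. Put $t_U=\ex_{a\in U\setminus\{0\}}\|u_a\|_1$.

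Fix $a$, and let $U\ni a$ be random. The Fourier characters of $B(a,\cdot)$ are indexed by $V/\inn a$. Passing to the restricted row keeps those in $U/\inn a$, so each nontrivial character survives with probability at most $2^{-k}$.

Split $\bar p_a=p'+p''$ according to whether $\bar p_a\le2^{k/2}$. Then $\|p'\|_2^2\le2^{k/2}$, so by Parseval the contribution of $p'$ to $u_a$ has expected norm at most $2^{-k/4}$. The contribution of $p''$ has norm at most $2\|p''\|_1$, which (F1) bounds. Averaging over $a$ gives
\[ \ex_Ut_U\le2^{-k/4}+4(\delta+1)/k . \]
Call $U$ \emph{good} if $t_U\le1/4$. By Markov's inequality, $U$ is good except with probability $O((\delta+1)/k)$.

\emph{Step 3: on a good subspace, a row is almost exactly uniform.} Fix $U$ and linearly independent $a,b\in U$. The conditional expectation of $p_ap_b$ given the two restricted rows is
\[ (1+u_a)(1+u_b)=1+u_a+u_b+u_au_b . \]
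Now condition only on their sum, which is the restricted row at $a+b$. Under the reference law, any two of these three restricted rows are independent given the bit $B(a,b)$, and each of them determines that bit. So $u_a$ and $u_b$ both have conditional expectation $g-1$. For the same reason, $\|u_au_b\|_1\le2\|u_a\|_1\|u_b\|_1$. With \eqref{eq:pair}, this gives
\[ \|u_{a+b}\|_1\le2\|u_a\|_1\|u_b\|_1+6e_{ab}. \]
Average over distinct nonzero $a,b\in U$, and write $e_U$ for the average of $e_{ab}$. The average of $\|u_a\|_1\|u_b\|_1$ over distinct pairs is at most $t_U^2$, so $t_U\le2t_U^2+6e_U$. For good $U$ we conclude that $t_U\le12e_U$. Hence
\[ \ex_U\big[t_U\cdot1_{U\text{ good}}\big]=O(\sqrt{\iota_2}). \]

\emph{Step 4: signs are almost unbiased.} Write
\[ p_a=\bar p_a+(-1)^{q(a)}v(a,B(a,\cdot)), \]
so that $|v|\le\bar p_a$. Let $h=\operatorname{sign}v$. Extend both $v$ and $h$ by zero to the pairs $(a,x)$ with $a=0$ or $x(a)\ne0$. The bias of the signs is
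\[ \theta:=\ex_a\|p_a-\bar p_a\|_1=\ex_{c\neq0}\ \ex_{q\sim\mu}\big[(-1)^{q(c)}h(c,B(c,\cdot))\big]. \]
Substitute $c=a+b$ for a random linearly independent pair, so that $q(c)=q(a)+q(b)+B(a,b)$. Replace $p_{ab}$ by $p_ap_b$ using \eqref{eq:pair}, and average over $q(a)$ and $q(b)$. This gives
\[ \theta\le4\ex e_{ab}+\ex\big[v(a,x)\,v(b,y)\,(-1)^{x(b)}\,h(a+b,x+y)\ \big|\ \mathcal G\big]. \]
Here $(a,x)$ and $(b,y)$ are independent and uniform, and $\mathcal G$ is the event that $a,b,a+b$ are nonzero and $x(a)=y(b)=(x+y)(a+b)=0$. The integrand vanishes outside $\mathcal G$, and $\mathcal G$ has probability at least $1/16$. So we may drop the conditioning at the cost of a factor $16$.

Split $v=v'+v''$ according to whether $|v|\le2^{m/4}$. We have $\|v\|_1\le1$ and $\|v'\|_2^2\le2^{m/4}$, and (F1) gives $\|v''\|_1\le4(\delta+1)/m$. By Lemma~\ref{lem:twist}, the term with two copies of $v'$ is at most $2^{-m/4}$. The other terms total at most $2\|v''\|_1$. Thus
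\[ \theta=O\big(\sqrt{\iota_2}+(\delta+1)/m\big). \]

\emph{Step 5: the whole hint.} Fix the basis. The distance of $H_j$ from its reference law is at most
\[ d_j:=\|p_{a_j}-\bar p_{a_j}\|_1+\|u_{a_j}\|_1, \]
because under the density $\bar p_{a_j}$ the last bit of $H_j$ is uniform and independent of the rest.

Since $a_1,\dots,a_K\in U$, the hint $H_j$ determines $\Gamma_j$. Making the marginal of $\Gamma_j$ uniform therefore moves the law of $H_j$ by at most $d_j$. So on average over a uniform $\Gamma_j$, the true and reference laws of $H_j$ given $\Gamma_j$ are within $2d_j$. Under both the decoupled and the reference law, $\Gamma$ is uniform and the $H_j$ are independent given $\Gamma$. These two laws of $H$ are thus within $2\sum_jd_j$.

Now average over the basis, using the trivial bound $2$ when $U$ is not good. Lemma~\ref{lem:dec} and Steps 2--4 give
\[
\dist(\mu)\le O(\sqrt{\iota_K})+O\Big(\frac{\delta+1}k\Big)+2K\Big(\theta+\ex_U\big[t_U1_{U\text{ good}}\big]\Big).
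\]
Since $K/m\le1/k$, this is the claimed bound.
\end{proof}

\subsection{Making the rows nearly independent}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Let $T=\lfloor\sqrt n\rfloor$, and let $\delta_t=\Delta_{t+1}(\mu)-\Delta_t(\mu)\ge0$, with $\Delta_0=0$. A coordinate of $q$ belongs to one of $2T$ randomly chosen rows with probability at most $4T/n$. So (F2) gives
\[ \sum_{t<2T}\delta_t=\Delta_{2T}(\mu)\le4Ts . \]
Choose $t\in\{0,\dots,T-1\}$ with probability $w_t=2(T-t)/(T(T+1))$, and set $w_t=0$ outside this range. We have $w_t\le2/T$, and $w_{t-i}-w_t\le2i/T^2$ for $i\ge0$. Hence for $0\le i\le K$,
\begin{equation}\label{eq:pin}
\ex\delta_t\le8s,\qquad\ex[\delta_{t+i}-\delta_t]\le8is/T .
\end{equation}

Condition on $t$, on the basis vectors $a_{K+1},\dots,a_{K+t}$, and on the rows of $q$ at these vectors. Let $A\subseteq U$ be their span, and fix a form $q_0$ with the same rows there. Then $q'=q+q_0$ is invariant under translation by $A$, so it is a quadratic form on $V/A$. Call its conditional law $\mu'$. The other basis vectors project to a uniform basis of $V/A$ that is independent of $q'$.

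By the chain rule, the mean of $\Delta_j(\mu')$ given $t$ is $\delta_t+\dots+\delta_{t+j-1}$. So \eqref{eq:pin} gives $\ex\delta(\mu')\le8s$, and $\ex\iota_j(\mu')=O(j^2s/\sqrt n)$ for $j\le K$. Lemma~\ref{lem:main} and Jensen's inequality now yield
\[ \ex\dist(\mu')=O\big(s/k+K\sqrt s\,n^{-1/4}\big). \]

The hint of $q$ has two parts, which are independent under the reference law. The first consists of the bits $B(a_j,a_l)$ with $j\le K<l\le K+t$. By (F2), their expected deficiency given the basis is at most $sn\cdot KT/\binom n2$. Their expected distance from uniform is therefore $O(\sqrt{Ks}\,n^{-1/4})$.

Given the basis and the rows that we conditioned on, the first part is fixed. The second part is then the hint of $q'$ plus a fixed shift, and its reference law is invariant under that shift. Adding the two errors and using $K\le n^{1/8}$, we get
\[ \dist(\mu)=O\big(s/k+\sqrt s\,n^{-1/8}\big)=O(s/\log n).\qedhere \]
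\end{proof}

\section{Discussion and open problems}

\paragraph{Two kinds of codes.} Aaronson bounded the number of examples needed for PAC-learning by way of random access codes, in which the receiver recovers one chosen bit of the message. Theorem~\ref{thm:i1} shows that the number of statistical queries is governed by ordinary codes, in which the receiver recovers the whole message. Theorems~\ref{thm:free} and~\ref{thm:stab} show that this description fails for unknown distributions. Is there a communication task that characterizes $\SQf$ at constant tolerance for every class?

\paragraph{The exact complexity of stabilizer states.} We do not know whether Theorem~\ref{thm:stab} is tight. Our only upper bound for arbitrary unknown distributions is $2^{O(n^2)}$, obtained by querying the squared error of every stabilizer state. Do $2^{O(n\log n)}$ queries suffice at constant tolerance? Do $2^{O(n)}$ suffice at inverse polynomial tolerance, which our lower bound does not cover?

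\paragraph{A threshold for depolarizing noise.} Distribution-free learning of locally depolarized states is doubly exponential for $\eta\le1/4$ and singly exponential for $\eta\ge2/3$. Where does the change occur, and is it the point at which the quantum capacity vanishes?

\end{document}
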